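# Given the skeleton of a locally faithful Bayesian network, finding any sparse network that approximates it is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract** Hybrid algorithms such as Max-Min Hill-Climbing (*MMHC*) identify the skeleton of a Bayesian network and then orient it. The first phase needs only local faithfulness. We prove that, unless NP = RP, no polynomial-time method can complete the second phase under this assumption, even very approximately. Our networks have $n$ variables, none of them hidden, degree at most 23, domains of constant size, and conditional probabilities bounded below by a constant. Every edge carries at least $1/8$ nat of information given any set of other variables. The learner receives the true skeleton and an exact description of the distribution. For every $\gamma\in(0,1)$ there is a $c>0$ for which it is NP-hard to find *any* graph on these variables, with up to $n^c$ parents per node, that can represent a distribution at total variation distance less than $1-\exp(-n^{1-\gamma})$ from the true one. When the learner receives the skeleton and samples only, the result also holds for faithful networks and, without the bound on edge information, for binary ones.

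**Keywords** Bayesian networks · Structure learning · Faithfulness · Hardness of approximation

## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional probability table per variable. A sparse network has few parameters, and a moderate sample contains enough information to approximate it. Whether the approximation can be found in reasonable time is a separate question.

Tsamardinos, Brown and Aliferis (2006) divided the task in two. Their algorithm, *MMHC*, finds the skeleton with a local procedure called *MMPC*, and then searches among the DAGs that use only the edges found. They proved the first phase correct. They also observed that the proof needs only *local faithfulness*: adjacent variables remain dependent whatever else is conditioned on. For the second phase they gave no guarantee. In their experiment with 5000 variables it took about twelve days, against nineteen hours for the skeleton, and they singled it out as the part most worth improving.

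There are reasons to expect that the second phase can be done well. The skeleton leaves each variable a bounded number of possible parent sets, and some orientation fits the distribution exactly. If the skeleton is a forest of bounded degree, an accurate network can be found in polynomial time with no faithfulness assumption (Choo et al., 2024). Where orientation is difficult, one might hope to compensate by adding edges. The known hardness results leave room for this, since they ask for an optimal or nearly optimal network within a prescribed budget.

In this paper we show that the hope is false in the worst case. Finding a network remains NP-hard when all of the following concessions are made together.

1. The data come from a fully observed network of bounded degree, whose conditional probabilities are bounded away from zero.
2. Local faithfulness holds with a constant margin, for conditioning sets of every size.
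3. The true skeleton and the exact distribution are supplied.
4. The output may ignore the skeleton and use $n^c$ parents per node, for a small constant $c>0$.
5. The output need only share a fraction $\exp(-n^{1-\gamma})$ of its probability mass with the true distribution.

A network whose full tables have polynomial size has $O(\log n)$ parents per node. The result therefore covers every polynomial-time algorithm that returns a network with full tables over the given variables.

## 2. Background

Variables, also called nodes, are written in upper case and sets of variables in bold face. The set of all variables is $\mathcal V$, and $n=|\mathcal V|$. Entropy $H$, mutual information $I$ and divergence $KL$ are measured in nats. The pair $\langle\mathcal G,P\rangle$ is a *Bayesian network* if $\mathcal G$ is a DAG and $P=\prod_V P(V\mid\mathbf{Pa}_V)$. Its *skeleton* is the undirected version of $\mathcal G$, and its *degree* is the maximum degree of the skeleton. It is *faithful* if every conditional independence in $P$ is entailed by $\mathcal G$.

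**Definition 1.** A network is *$\tau$-locally faithful* if $I(U;V\mid\mathbf Z)\ge\tau$ for all adjacent $U,V$ and all $\mathbf Z\subseteq\mathcal V\setminus\{U,V\}$.

**Definition 2.** A distribution is *$\delta$-positive* if it has full support and each value of each variable has probability at least $\delta$ given any values of all the other variables.

By averaging, the same bound then holds given any subset of the other variables. In particular it holds for all table entries.

**Definition 3.** The *overlap* of $P$ and $Q$ is $\omega(P,Q)=\sum_{\mathbf v}\min\{P(\mathbf v),Q(\mathbf v)\}$, which is one minus their total variation distance. A DAG $\mathcal G'$ on $\mathcal V$ is *$\gamma$-adequate* for $P$ if some Bayesian network $\langle\mathcal G',Q\rangle$ has $\omega(P,Q)>\exp(-n^{1-\gamma})$.

We ask the learner for the graph only, and grant it the best possible tables.

**Definition 4.** Fix a topological order of $\mathcal G'$, and let $\mathbf{Pre}_V$ be the set of predecessors of $V$. The *loss* of $\mathcal G'$ is

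$$\Delta_P(\mathcal G')=\sum_V I_P(V;\mathbf{Pre}_V\mid\mathbf{Pa}_V)=\sum_V H_P(V\mid \mathbf{Pa}_V)-H_P(\mathcal V).$$

Cross-entropy is at least entropy, so every Bayesian network $\langle\mathcal G',Q\rangle$ satisfies

$$KL(P\,\|\,Q)\ge\Delta_P(\mathcal G'). \tag{1}$$

A *bit* takes the values $\pm1$. For two bits, Pinsker's inequality gives

$$I(\xi;\eta)\ge \tfrac12\operatorname{Cov}(\xi,\eta)^2. \tag{2}$$

Apart from standard properties of entropy, we use two published results.

- Satisfiability is NP-complete for formulas in conjunctive normal form in which every clause has exactly three distinct variables and every variable occurs in at most four clauses (Tovey, 1984).
- For a fixed DAG and fixed finite domains of size at least two, the tables that yield an unfaithful network have Lebesgue measure zero (Meek, 1995).

## 3. The hardness of learning from the skeleton

A learner with *sample access* receives the true skeleton and may draw independent cases from $P$. A learner with *full access* also receives circuits that evaluate $P$ exactly and sample from it exactly. Learners may be randomized.

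**Theorem 1.** *There is an absolute constant $\delta>0$ such that for every $\gamma\in(0,1)$ there is a $c>0$ with the following property. Consider the $\delta$-positive, $\frac18$-locally faithful Bayesian networks of degree at most 23 whose variables take $2^{28}$ values. Unless NP = RP, no polynomial-time learner with full access returns, for each such network and with probability at least $1/2$, a $\gamma$-adequate DAG of in-degree at most $n^c$.*

**Theorem 2.** *For learners with sample access, the conclusion of Theorem 1 also holds for each of the following classes:*

1. *the networks of Theorem 1 that are also faithful;*
2. *the faithful, $\delta$-positive networks of degree at most 359 on binary variables.*

No margin of local faithfulness is claimed for the binary class. Both theorems are proved in Appendix A.

For the networks of Theorem 1, the skeleton can be recovered in polynomial time from $O(\log n)$ cases, by testing all conditioning sets of size at most 23. Under a single assumption, therefore, the first phase of a hybrid algorithm is tractable and the second is NP-hard.

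## 4. The hard networks

Let $\varphi$ be a formula of Tovey's form with at least one clause. By adding unused variables, assume that it has $\beta$ variables $z_1,\dots,z_\beta$, where $\beta\ge2^{16}$ is a power of two. We may take $\beta$ to exceed any fixed constant. There are at most $2\beta$ clauses. Put

$$B=\beta^3,\qquad b=\log_2B,\qquad k=\beta/256,\qquad \rho=7/8.$$

The number $k$ will be the in-degree allowed to the learner. We describe one *tile*. The final distribution consists of independent copies of it.

### 4.1. Nodes and skeleton

Let $\mathbb F$ be the field with $B$ elements. A tile contains one *module* for each of the $B^{200}$ polynomials $f$ over $\mathbb F$ of degree less than 200. The module of $f$ has the following parts.

- **Merge tree.** This is a complete binary tree with the $B$ leaves $(f,j)$, $j\in\mathbb F$. It has $\beta$ complete subtrees with $\beta^2$ leaves each, whose node sets we call $\mathbf R_1,\dots,\mathbf R_\beta$. Its complete subtrees with $\beta$ leaves are called *blocks*. Each $\mathbf R_i$ contains $\beta$ disjoint blocks.
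- **Relay tree.** This is a complete binary tree with $2\beta$ leaves. Its root is the root of the merge tree, and its other nodes are new. Each clause $C$ is assigned its own leaf $Y_C$.
- **Choice trees.** For each $i$, take a complete binary tree with $2\beta^2$ leaves and delete one leaf. Identify the remaining leaves with the nodes of $\mathbf R_i$. The internal nodes are new. Those of even depth form the *literal set* $\mathbf L(z_i)$, and those of odd depth form $\mathbf L(\neg z_i)$.
- **List trees.** List each literal set in order of nondecreasing depth, and call its first member its *head*. In the list tree of the set, the parent of the $t$-th member is the $\lfloor t/2\rfloor$-th member, for $t\ge2$.

The modules are connected by $B^2$ **source trees**, one for each $(j,y)\in\mathbb F^2$. This is a complete binary tree of depth $199b$ whose leaves are the nodes $(f,j)$ with $f(j)=y$. Its internal nodes are new and belong to no module. Its root is called a *source*. Each module uses $B$ distinct sources, and two modules have at most 199 sources in common.

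The undirected graph $\mathcal H$ contains

- the edges of the source, merge, relay and list trees;
- all pairs at distance at most two in a choice tree;
- for each clause $C$ of each module, all pairs among $Y_C$ and the heads of the three literal sets of $C$.

A head has at most $9+2+12=23$ neighbors, and every other node has at most 12.

### 4.2. The distribution

Each node holds a tuple of bits, of up to four kinds. All random choices below are independent except as specified.

**Signal bits.** Every node $V$ of a source, merge or relay tree holds a bit $g_V$. Direct the source trees toward their leaves, the merge trees toward their roots, and the relay trees toward their leaves. The sources hold fair bits. Every other node has one or two inputs. If $\bar g$ is the average of their bits, then $g_V=s$ with probability $(1+\rho s\bar g)/2$.

**Clause bits.** For each clause $C$ of each module, every node in the three literal sets of $C$ holds a bit $o^C$. Given the signal bits, the three heads take values $o_1,o_2,o_3$ with probability

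$$\tfrac18\,(1+\rho\, g_{Y_C}\,o_1o_2o_3). \tag{3}$$

Every other member agrees with its parent in the list tree with probability $(1+\rho)/2$.

**Choice bits.** Every node $V$ of a choice tree holds a bit $h_V$. The root holds a fair bit, and every other node agrees with its parent with probability $3/4$.

**Edge bits.** For each edge of $\mathcal H$, each endpoint holds a fair bit, and the two bits agree with probability $3/4$.

A node holds at most $1+4+23=28$ bits. We pad each node to exactly 28 with independent fair bits. Neither $\mathcal H$ nor the distribution refers to a satisfying assignment.

### 4.3. How an order encodes an assignment

**Definition 5.** Given an order of the nodes, the assignment $\alpha_f$ of module $f$ is defined as follows. For each $i$, find the earliest internal node of the $i$-th choice tree, and make *false* the literal whose set contains it.

We describe informally why a sparse network must produce a satisfying assignment in this way. Say that an order *enters* a set when it reaches the first node of that set.

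The leaves of a choice tree are all dependent, and only internal nodes separate them. A network with $k$ parents per node therefore cannot place more than $k+1$ nodes of $\mathbf R_i$ before entering a literal set of $z_i$. Either literal set will do, because alternate levels of a tree cut it into small pieces.

Nodes from all three literal sets of a clause jointly carry information about every source of the module. If some block has not been entered, no $k$ parents can account for all the sources of that block. So every block must be entered before the three sets of any clause have all been entered. Together, the two requirements force the order to select a false literal for every variable without falsifying a clause.

A single module can evade the second requirement if the order postpones the sources. This is why the sources are shared. Each evasion that costs no likelihood reveals new information about them, and they contain only $B^2$ bits, against $B^{200}$ modules.

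## 5. The reduction

Algorithm 1 turns a learner into a satisfiability test. Let $m$ be the number of variables in a tile.

**Algorithm 1** Deciding satisfiability with a learner

```
1: procedure SatByLearning(φ, γ)
       % Construct
2:     Build the tile of φ and set t = ⌈7/γ⌉
3:     Let P and H consist of m^(t−1) independent copies of the tile
       % Learn
4:     Run the learner on H and P, stopping it at its time bound
5:     if the output is not a DAG on the variables of P then reject
       % Decode
6:     Compute a topological order of the output
7:     for every module f of every tile do
8:         if α_f satisfies φ then accept
9:     end for
10:    reject
11: end procedure
```

A tile has at most $6B^{201}$ nodes, so $n=m^t$ is polynomial in the size of $\varphi$ for fixed $\gamma$. All probabilities in Section 4.2 are dyadic, and the circuits required for full access can be written down directly. Since $m\le B^{202}$ and $k\ge\sqrt\beta$, we have

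$$k\ge n^c\quad\text{for}\quad c=1/(1212\,t). \tag{4}$$

## 6. Binary variables

Treating each bit as a separate variable would destroy the construction, because a learner could then order the different kinds of bits separately. We need every binary variable to carry a trace of all the bits of its node.

Discard the edge bits and the padding, which leaves at most five bits per node. Put $\lambda=B^{-6}$ and

$$y_V=h_V+\lambda\cdot(\text{sum of the signal and clause bits of }V),$$

with $h_V=0$ if $V$ has no choice bit. Replace each bit $a$ of $V$ by three binary variables $u_1,u_2,u_3$, called *shares* of $V$. Given the original bits, the triples are independent and have probabilities

$$\tfrac18\,(1+a\,u_1u_2u_3)\,\bigl(1+\lambda y_V(u_1+u_2+u_3)\bigr). \tag{5}$$

Expanding (5) shows that it is a distribution, that $u_1u_2u_3=a$ always, and that each share has conditional mean $\lambda y_V$.

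Join two shares if they belong to the same node or to nodes adjacent in $\mathcal H$. The degree is at most $15\cdot24-1=359$. A tile still has at most $B^{202}$ variables, so Algorithm 1 and (4) apply unchanged.

## 7. Related work

Chickering (1996) proved that optimizing a Bayesian score is NP-hard, and Dasgupta (1999) proved hardness of approximation, within some constant factor, for polytrees. Ordyniak and Szeider (2013) showed that score optimization remains hard inside a given undirected graph of degree four. Their local scores are part of the input and need not come from a distribution.

The closest results concern the sample limit. Chickering, Heckerman and Meek (2004) proved that it is NP-hard to decide whether a distribution, given as a marginal of a network with hidden variables, has a network with a prescribed number of parameters. Bhattacharyya et al. (2024) showed that finding such a network stays hard when its existence is promised. They also showed that a polynomial sample suffices for approximation when time is unlimited. We share with these works the idea of encoding an ordering problem in a distribution. Their hardness results hold the output to the parameter budget and require an exact representation. Theorem 1 supplies the skeleton, imposes local faithfulness, and allows both a superpolynomial excess of parameters and an error close to one.

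On the positive side, *PC* uses polynomially many exact independence tests for faithful networks of bounded degree (Spirtes, Glymour & Scheines, 2000). Franquesa Monés, Zhang and Uhler (2026) give a sharper count. Nandy, Hauser and Maathuis (2018) obtain consistent hybrid algorithms under faithfulness by enlarging the search space adaptively. Abbeel, Koller and Ng (2006) learn networks of bounded degree in polynomial time when the output may be a factor graph. Theorem 1 shows that, unless NP = RP, their output cannot in general be converted efficiently into a Bayesian network. It also shows that the theorem of Choo et al. (2024) does not extend from forests to all skeletons of bounded degree.

Local faithfulness is called adjacency-faithfulness by Ramsey, Spirtes and Zhang (2006), whose conservative version of *PC* marks the orientations it cannot decide. The sparsest permutation method (Raskutti & Uhler, 2018) does return a correct factorization under this assumption, by examining all orders. Our result shows that no polynomial-time search has the same guarantee, unless NP = RP. Hourican and Quax (2026) study a weaker adjacency condition, under which the skeleton itself can be ambiguous.

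Several of our tools come from other areas. Sets with small intersections are obtained from polynomials as in Nisan and Wigderson (1994). The choice $2\rho^2>1$ is the Kesten–Stigum condition for broadcasting on trees (Evans et al., 2000). Charging repeated gains of information to a fixed entropy is a familiar argument, used in structure learning by Bresler (2015). Lemma 6 adapts the change of measure used for parallel repetition (Raz, 1998).

## 8. Discussion, limitations, and future work

Our results concern the worst case, and we have not tried to reduce the constants. They do not conflict with the good performance of *MMHC* on benchmark networks. They show that a general guarantee for its second phase needs more than sparsity, positivity, strong edges and a correct skeleton.

Theorem 2 does not conflict with the correctness of *PC*. In its faithful networks, the dependencies that determine the orientation may be too weak to detect from a polynomial sample.

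The output is required to be a DAG on the given variables. Our distributions are easy to represent with hidden variables, since the reduction itself samples from them. We do not know whether learning an arbitrary efficient sampler is hard. We also leave open whether binary variables and a constant margin can be obtained together, and how large the exponent $c$ can be.

## 9. Conclusion

Local faithfulness with a constant margin makes the skeleton of a network of bounded degree easy to learn. We have shown that the remaining task is NP-hard, even if the learner may add polynomially many parents to each node and needs only a vanishing overlap with the true distribution. The difficulty lies in finding an order of the variables, since the skeleton and the true order together determine the network's graph.

## Appendix A: Proofs

Lemmas 1–5 concern a single tile of Section 4.

**Lemma 1.** *The tile is $\delta$-positive for $\delta=2^{-336}$. For every edge $U-V$ of $\mathcal H$ and every set $\mathbf Z$ of other nodes, $I(U;V\mid\mathbf Z)\ge1/8$. Both bounds hold strictly.*

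**Proof:** The probability of a configuration is the product of the factors in Section 4.2. Each bit occurs in at most three factors, and flipping it changes each by a ratio of at most $(1+\rho)/(1-\rho)=15$. Each value of a bit therefore has probability at least $1/(1+15^3)>2^{-12}$ given any other bits. Applying this to the 28 bits of a node in turn gives the first claim.

The two bits of the edge $U-V$ are independent of $\mathbf Z$. Their mutual information is $\frac34\ln\frac32+\frac14\ln\frac12>0.13$, and the second claim follows by data processing. □

**Lemma 2.** *If $\varphi$ is satisfiable, some acyclic orientation of $\mathcal H$ forms a Bayesian network with the distribution of the tile.*

**Proof:** Fix a satisfying assignment and order the nodes in four stages:

1. the internal nodes of the source trees, from the roots down;
2. the sets of the false literals, each in list order;
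3. the merge trees from the leaves up, and then the relay trees from the roots down;
4. the sets of the true literals, each in list order.

Orient $\mathcal H$ by this order. The distribution has three independent parts: the signal and clause bits, the choice bits, and the edge and padding bits. It suffices to factor each part into conditional distributions of a node given its earlier neighbors.

For the edge and padding bits this is immediate. The signal bits and the list trees are generated in an order consistent with ours. In (3), give the first two heads the factor $1/2$ each, and give the last head the factor $(1+\rho g_{Y_C}o_1o_2o_3)/2$. The clause has a true literal, so the last head comes after $Y_C$.

Now let $V$ belong to a choice tree. Consider a path in that tree from $V$ to an earlier node, with no earlier node in its interior. By the Markov property of the tree, it suffices to show that the path has length at most two.

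Suppose first that $V$ comes after stage 2. The interior nodes of the path all belong to the set of the true literal. No two members of that set are adjacent in the choice tree, so there is at most one.

Suppose instead that $V$ belongs to stage 2. The earlier nodes of its choice tree have depth at most that of $V$, and they include its grandparent if it has one. The path must go up to the parent of $V$ and then to the grandparent or the sibling. It ends there, because the grandparent is earlier and no node below the sibling is earlier. □

**Lemma 3.** *Let $V,V'$ be distinct leaves of a choice tree. Given any values of the choice bits at any set of other leaves, $\operatorname{Cov}(h_V,h_{V'})\ge B^{-5}$.*

**Proof:** Under the conditioning, the bits on the path from $V$ to $V'$ form a Markov chain. Consider one step. The next node has at most two further branches, and each multiplies its odds by a number in $[1/3,3]$. Let $F\in[1/9,9]$ be the product of these numbers. The odds that the next bit is $+1$ are $3F$ or $F/3$, according as the current bit is $+1$ or $-1$. The conditional mean of the next bit is thus an affine function of the current bit, with slope

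$$\frac{3F}{1+3F}-\frac{F}{3+F}=\frac{8}{10+3F+3/F}>\frac18 .$$

The odds of $h_V$ lie in $[1/3,3]$, so its variance is at least $3/4$. The path has length at most $2\log_2(2\beta^2)$. The covariance is the variance times the product of the slopes, which is at least $\frac34(2\beta^2)^{-6}\ge B^{-5}$. □

**Lemma 4.** *Fix an order of the tile and a module $f$ such that $\alpha_f$ does not satisfy $\varphi$. The module contains a node $V$ such that, for every set $\mathbf Z$ of at most $k$ predecessors of $V$, one of the following holds.*

*(a) There are a set $\mathbf A$ of predecessors of $V$ and the signal bit $x$ of a source such that $x$ is independent of $\mathbf Z\cup\mathbf A$ and $E[x\pi]\ge B^{-53}$. Here either $\mathbf A=\emptyset$ and $\pi=g_V$, or $\mathbf A\cup\{V\}$ consists of one node from each literal set of a clause $C$ and $\pi$ is the product of their bits $o^C$.*

*(b) Some predecessor $V'\notin\mathbf Z$ and $V$ are leaves of the same choice tree, and $\mathbf Z$ contains no internal node of that tree.*

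**Proof:** Let $W$ be the first node such that $\{W\}\cup\mathbf{Pre}_W$ meets all three literal sets of some clause $C$ of the module. For every clause, $\mathbf{Pre}_W$ misses at least one of the three sets.

*Case 1: every block of the module meets $\mathbf{Pre}_W$.* Suppose that every choice tree of the module had an internal node in $\mathbf{Pre}_W$. Each clause has a literal $\ell$ whose set misses $\mathbf{Pre}_W$. The earliest internal node of the corresponding choice tree would lie in $\mathbf L(\neg\ell)$, making $\ell$ true. Then $\alpha_f$ would satisfy $\varphi$.

Hence, for some $i$, no internal node of the $i$-th choice tree precedes $W$. On the other hand, at least $\beta\ge k+2$ nodes of $\mathbf R_i$ precede $W$, one from each of its blocks. Let $V$ be the $(k+2)$-th node of $\mathbf R_i$ in the order. One of the $k+1$ earlier nodes of $\mathbf R_i$ is outside $\mathbf Z$, and (b) holds.

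*Case 2: some block $\mathbf K$ misses $\mathbf{Pre}_W$.* Let $\mathbf D$ consist of the relay tree and the path from the root of $\mathbf K$ to the root of the merge tree. Let $V$ be the first node of $\mathbf D\cup\{W\}$. If $V\in\mathbf D$, put $\mathbf A=\emptyset$. If $V=W$, let $\mathbf A$ contain one predecessor from each of the other two literal sets of $C$. In both cases $\mathbf{Pre}_V$ misses $\mathbf K\cup\mathbf D$, and it misses one literal set of every clause of the module.

Say that an internal node of a source tree *excludes* the source of that tree, and that a node of another module excludes all sources used by that module. Each member of $\mathbf Z$ excludes at most 199 of the $\beta$ sources that feed the leaves of $\mathbf K$. Since $199k<\beta$, one of these sources is not excluded. Let $x$ be its signal bit.

We claim that all the bits of $\mathbf Z\cup\mathbf A$ can be generated jointly without using $x$. Choice, edge and padding bits never use it. Members outside the module do not use it, because its source is not excluded. Inside the module, the only signal bits that use $x$ lie in $\mathbf K\cup\mathbf D$. Finally, for each clause of the module, sum out its clause bits on a literal set that $\mathbf{Pre}_V$ misses. By (3), the other two heads are then independent fair bits, whatever the signal bits are. This proves the claim, so $x$ is independent of $\mathbf Z\cup\mathbf A$.

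The conditional mean of a signal bit is $\rho$ times the average of its inputs. There is exactly one directed path from the chosen source to each $U\in\mathbf D$. Thus $E[xg_U]$ is a product along this path, with a factor $\rho/2$ for each merge edge and $\rho$ for each other edge. When $V=W$, we also have

$$E[\pi\mid\text{signal bits}]=\rho^{1+s}g_{Y_C},$$

where $s\le3b$ is the sum of the depths of the three nodes in their list trees.

In either case there are at most $b$ factors $1/2$, and at most $199b+b+b+1+3b\le205b$ factors $\rho$. Since $\rho\ge2^{-1/4}$, we obtain $E[x\pi]\ge B^{-1-205/4}\ge B^{-53}$. □

**Lemma 5.** *Let $\mathcal G'$ be a DAG on the tile with in-degree at most $k$, and fix a topological order. If no $\alpha_f$ satisfies $\varphi$, then $\Delta(\mathcal G')\ge1$.*

**Proof:** Let $\mathbf S$ be the vector of the signal bits of the $B^2$ sources, and put

$$J_V=I(V;\mathbf S,\mathbf{Pre}_V\mid\mathbf{Pa}_V)=I(V;\mathbf{Pre}_V\mid\mathbf{Pa}_V)+I(V;\mathbf S\mid\mathbf{Pre}_V).$$

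By the chain rule, the last terms sum to at most $H(\mathbf S)\le B^2$. Hence

$$\Delta(\mathcal G')\ge\sum_VJ_V-B^2. \tag{6}$$

There are $B^{200}$ disjoint modules, and $B^3-B^2\ge1$. It therefore suffices to find in each module a node with $J_V\ge B^{-197}$. Take the node of Lemma 4, with $\mathbf Z=\mathbf{Pa}_V$.

In case (a), write $x\pi=\xi\eta$, where $\xi$ is the factor held by $V$. The bit $\eta$ is a function of $\mathbf S$ and $\mathbf{Pre}_V$. It is fair and independent of $\mathbf Z$, because $x$ is fair and independent of $\mathbf Z\cup\mathbf A$. By (2),

$$J_V\ge I(V;\eta\mid\mathbf Z)=I(V,\mathbf Z;\eta)\ge I(\xi;\eta)\ge\tfrac12B^{-106}.$$

In case (b), the choice bits of the tree are independent of all other bits. Lemma 3 and (2) give $J_V\ge I(h_V;h_{V'}\mid\mathbf Z)\ge\frac12B^{-10}$. □

The next lemma converts a loss in every tile into a small overlap. It allows edges between different tiles.

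**Lemma 6.** *Let $P$ be a product of $T$ tiles, each a $\delta$-positive distribution on $m\ge\max\{k+2,\,1+2\ln(1/\delta)\}$ variables. Let $\mathcal G'$ have in-degree at most $k$, and suppose that its induced subgraph on each tile has loss at least 1. Then every Bayesian network $\langle\mathcal G',Q\rangle$ has $\omega(P,Q)\le\exp(-T/m^6)$.*

**Proof:** Write $\omega=\omega(P,Q)$, which is positive since $P$ has full support. Put $L=\ln(1/\omega)$ and $\mu=\min\{P,Q\}/\omega$. Then $\mu$ is a distribution, and both $KL(\mu\|P)$ and $KL(\mu\|Q)$ are at most $L$.

Let tile $s$ have variables $\mathbf V_s$ and distribution $P_s$. Let $\mathbf W_s$ be the set of parents of its variables that lie outside it. On $\mathbf V_s\cup\mathbf W_s$, let $\mu_s$ be the marginal of $\mu$, and let $\nu_s$ be the product of $P_s$ and the marginal of $\mu$ on $\mathbf W_s$. Define

$$a_s=\sum_{V\in\mathbf V_s}I_\mu(V;\mathbf{Pre}_V\cap\mathbf V_s\mid\mathbf{Pa}_V),\qquad e_s=KL(\mu_s\|\nu_s).$$

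By (1), $\sum_sa_s\le L$.

To bound $\sum_se_s$, order the tiles uniformly at random and expand $KL(\mu\|P)$ by the chain rule. All terms are nonnegative. By convexity, the term of tile $s$ is at least $e_s$ whenever all tiles meeting $\mathbf W_s$ come before it. There are at most $km$ such tiles, so this has probability at least $1/(km+1)$. Taking expectations gives $\sum_se_s\le(km+1)L$. Therefore

$$\sum_s(a_s+e_s)\le(km+2)L\le m^2L. \tag{7}$$

We now bound each summand from below. Let $V\in\mathbf V_s$, and let $\mathbf Y$ be a set of other variables in $\mathbf V_s\cup\mathbf W_s$. The function $-\ln\nu_s(V\mid\mathbf Y)$ takes values in $[0,\ln(1/\delta)]$. By Pinsker's inequality, its means under $\mu_s$ and $\nu_s$ differ by at most $\theta=\sqrt{e_s/2}\,\ln(1/\delta)$. Its mean under $\mu_s$ exceeds $H_\mu(V\mid\mathbf Y)$ by a conditional divergence, which lies in $[0,e_s]$. Thus

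$$H_{\nu_s}(V\mid\mathbf Y)-\theta-e_s\le H_\mu(V\mid\mathbf Y)\le H_{\nu_s}(V\mid\mathbf Y)+\theta.$$

Under $\nu_s$ the outside parents are independent of the tile. The sum defining $a_s$, if evaluated under $\nu_s$, is therefore the loss of the induced subgraph, which is at least 1. It follows that $a_s\ge1-m(2\theta+e_s)$.

Put $\zeta=a_s+e_s$. If $\zeta\le1$, then

$$1\le m\zeta+m\sqrt{2\zeta}\,\ln(1/\delta)\le m^2\sqrt\zeta.$$

So $a_s+e_s\ge m^{-4}$ in all cases, and (7) gives $L\ge T/m^6$. □

**Proof of Theorem 1:** Take $\delta$ from Lemma 1 and $c$ from (4). Suppose that a learner as in the theorem exists, and use it in Algorithm 1. The algorithm runs in polynomial time and never accepts an unsatisfiable formula.

Let $\varphi$ be satisfiable. The conclusions of Lemmas 1 and 2 pass to independent copies. So $P$ is the distribution of a network in the stated class, and the graph given to the learner is its skeleton. With probability at least $1/2$, the learner returns a $\gamma$-adequate DAG of in-degree at most $n^c\le k$.

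Suppose that no module of any tile then yields a satisfying assignment. Lemmas 5 and 6, with $T=m^{t-1}$, bound the overlap of every network on that DAG by

$$\exp(-m^{t-7})=\exp(-n^{1-7/t})\le\exp(-n^{1-\gamma}).$$

This contradicts adequacy. So the algorithm accepts with probability at least $1/2$, and NP = RP. □

**Lemma 7.** *The binary tile of Section 6 is $\delta$-positive, with strict inequality. Lemmas 2 and 5 hold for it when the original nodes are ordered by their earliest shares for the purpose of defining $\alpha_f$.*

**Proof:** We have $|y_V|\le2$, so the last factor of (5) lies in $[1-6\lambda,1+6\lambda]\subseteq[\frac12,\frac32]$. Flipping a share changes one original bit and at most five such factors. The probability of a configuration changes by a ratio of at most $15^3\cdot3^5$, which proves positivity.

For Lemma 2, list the shares node by node in the order used there. The shares of a node determine its bits. Given all earlier shares, the distribution of the shares of $V$ therefore depends only on the shares of its earlier neighbors. The shares of $V$ form a clique, so the chain rule completes the factorization.

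For Lemma 5, inequality (6) holds as before, with the sum taken over shares. In each module take the node $V$ of Lemma 4, whose proof does not depend on the edge or padding bits. Let $U$ be the earliest share of $V$, and let $\mathbf Z$ be the set of nodes that own a parent of $U$. Then $\mathbf Z$ consists of at most $k$ predecessors of $V$. We show that $J_U\ge B^{-197}$.

In case (a), let $\eta$ be the product of $x$ and the earliest shares of the nodes in $\mathbf A$. These shares precede $U$. Shares are generated from the bits of their own node and independent noise, so $\eta$ is fair and independent of $\mathbf{Pa}_U$. Moreover,

$$E[U\eta]=\lambda^{1+|\mathbf A|}\,E\Bigl[x\prod_{V'\in\mathbf A\cup\{V\}}y_{V'}\Bigr].$$

Expand the product. Every term containing a choice bit has mean zero, since no two of the nodes lie in the same choice tree. By (3), a term containing three clause bits has mean zero unless all three belong to one clause, and then its mean is positive. One of the terms is $\lambda^{1+|\mathbf A|}x\pi$. Hence $E[U\eta]\ge\lambda^6B^{-53}=B^{-89}$, and as before $J_U\ge\frac12B^{-178}$.

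In case (b), let $U'$ be the earliest share of $V'$. Given the original bits, $U$, $U'$ and $\mathbf{Pa}_U$ are mutually independent, so

$$\operatorname{Cov}(U,U'\mid\mathbf{Pa}_U)=\lambda^2\operatorname{Cov}(y_V,y_{V'}\mid\mathbf{Pa}_U).$$

If the last factor of (5) were absent, observing $\mathbf{Pa}_U$ would reveal exactly those original bits all three of whose shares are observed. Under the resulting posterior, Lemma 3 gives $\operatorname{Cov}(h_V,h_{V'})\ge B^{-5}$.

At most $k$ triples meet $\mathbf{Pa}_U$. The actual posterior of the original bits therefore agrees with this one pointwise up to a factor $((1+6\lambda)/(1-6\lambda))^{k}$. Also, $y_V$ and $y_{V'}$ differ from $h_V$ and $h_{V'}$ by at most $4\lambda$. Since $k\lambda\le B^{-17/3}$, for sufficiently large $\beta$ we obtain

$$\operatorname{Cov}(y_V,y_{V'}\mid\mathbf{Pa}_U)\ge B^{-5}-O(k\lambda)\ge\tfrac12B^{-5}.$$

By (2), $J_U\ge I(U;U'\mid\mathbf{Pa}_U)\ge\frac18B^{-34}$. □

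**Proof of Theorem 2:** Run Algorithm 1 with $\gamma/2$ in place of $\gamma$, and take the corresponding $c$ from (4). Use the tile of Section 4 for the first class and the tile of Section 6 for the second.

Suppose that $\varphi$ is satisfiable, and let $\mathcal G$ be the orientation given by Lemma 2 or Lemma 7. By Meek's theorem, there are faithful networks $\langle\mathcal G,P'\rangle$ with $P'$ arbitrarily close to $P$. Positivity and, for the first class, the margin are finitely many strict inequalities between continuous functions. We may therefore choose such a network in the required class with $P'$ within total variation distance $2^{-n}$ of $P$. The reduction does not need to construct $P'$.

The learner draws polynomially many cases. Giving it cases from $P$ instead of $P'$ changes the probability of any outcome by $o(1)$. With probability at least $1/3$, it therefore returns a DAG of in-degree at most $k$ that is $\gamma$-adequate for $P'$. Some network on that DAG has overlap with $P$ greater than

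$$\exp(-n^{1-\gamma})-2^{-n}>\exp(-n^{1-\gamma/2})$$

for sufficiently large $n$. By Lemmas 5–7, some module yields a satisfying assignment. Unsatisfiable formulas are never accepted, so NP = RP. □

## References

Abbeel, P., Koller, D., & Ng, A. Y. (2006). Learning factor graphs in polynomial time and sample complexity. *Journal of Machine Learning Research, 7*, 1743–1788.

Bhattacharyya, A., Choo, D., Gayen, S., & Myrisiotis, D. (2024). Learnability of parameter-bounded Bayes nets. arXiv:2407.00927.

Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. In *47th ACM Symposium on Theory of Computing*.

Chickering, D. M. (1996). Learning Bayesian networks is NP-complete. In *Learning from data: Artificial intelligence and statistics V* (pp. 121–130). Springer.

Chickering, D. M., Heckerman, D., & Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research, 5*, 1287–1330.

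Choo, D., Yang, J. Q., Bhattacharyya, A., & Canonne, C. L. (2024). Learning bounded-degree polytrees with known skeleton. In *Algorithmic Learning Theory*. arXiv:2310.06333.

Dasgupta, S. (1999). Learning polytrees. In *15th Conference on Uncertainty in Artificial Intelligence*.

Evans, W., Kenyon, C., Peres, Y., & Schulman, L. J. (2000). Broadcasting on trees and the Ising model. *Annals of Applied Probability, 10*, 410–433.

Franquesa Monés, M., Zhang, J., & Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

Hourican, C., & Quax, R. (2026). Operationalising weaker faithfulness: Recovery, ambiguity and computational limits. arXiv:2610.31724.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In *11th Conference on Uncertainty in Artificial Intelligence* (pp. 411–418).

Nandy, P., Hauser, A., & Maathuis, M. H. (2018). High-dimensional consistency in score-based and hybrid structure learning. *Annals of Statistics, 46*, 3151–3183.

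Nisan, N., & Wigderson, A. (1994). Hardness vs randomness. *Journal of Computer and System Sciences, 49*, 149–167.

Ordyniak, S., & Szeider, S. (2013). Parameterized complexity results for exact Bayesian network structure learning. *Journal of Artificial Intelligence Research, 46*, 263–302.

Ramsey, J., Spirtes, P., & Zhang, J. (2006). Adjacency-faithfulness and conservative causal inference. In *22nd Conference on Uncertainty in Artificial Intelligence*.

Raskutti, G., & Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. *Stat, 7*, e183.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing, 27*, 763–803.

Spirtes, P., Glymour, C., & Scheines, R. (2000). *Causation, prediction, and search* (2nd ed.). MIT Press.

Tovey, C. A. (1984). A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics, 8*, 85–89.

Tsamardinos, I., Brown, L. E., & Aliferis, C. F. (2006). The max-min hill-climbing Bayesian network structure learning algorithm. *Machine Learning, 65*, 31–78.
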